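# A SHORT CONVERGENCE PROOF FOR THE SYMMETRIC PROXIMAL ALTERNATING PREDICTOR-CORRECTOR METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric proximal alternating predictor-corrector (SPAPC) method of Zhou and Ma solves convex-concave saddle-point problems with one smooth component. Its convergence was proved through a prediction-correction framework, in a matrix norm that couples the primal and dual variables. We give a shorter proof for the entire parameter range. After a linear change of variable, the extrapolation parameter only sets the length of one explicit step. The primal and dual steps then satisfy one inequality each, and their cross terms cancel if the dual error is measured one iteration late. The resulting Lyapunov function is a sum of two squares, and the convergence conditions say exactly that the weights involved are positive. The argument also recovers the nonergodic and ergodic rates with their original constants.

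**Key words.** Saddle-point problem, Primal-dual algorithms, Proximal alternating predictor-corrector, Relaxation, Fejér monotonicity.

**MSC codes.** 90C25, 65K10, 47H05

## 1. Introduction.

This paper concerns the saddle-point problem

$$\min_{x\in\mathbb R^n}\max_{s\in\mathbb R^m}\{\varphi(x,s)=f(x)+s^TAx-h^*(s)\}. \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, the function $f:\mathbb R^n\to\mathbb R$ is convex with an $L_f$-Lipschitz gradient, and $h^*$ is the conjugate of a proper, lower semicontinuous convex function $h$. We assume throughout that a saddle point exists.

A standard solver for (1.1) is the proximal alternating predictor-corrector (PAPC) method [8, 3, 4]. With step sizes $r,\delta>0$, it reads

$$\begin{cases}\tilde x^{k+1}=x^k-r\nabla f(x^k)-rA^Ts^k,\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}[s^k+\delta A\tilde x^{k+1}],\\ x^{k+1}=\tilde x^{k+1}-rA^T(s^{k+1}-s^k),\end{cases} \tag{1.2}$$

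and it converges when $r\delta\|AA^T\|<1$ and $rL_f<2$.

Building on the symmetric primal-dual method of [9], Zhou and Ma [12] inserted an extrapolation step into (1.2):

$$\text{(SPAPC)}\quad\begin{cases}\tilde x^{k+1}=x^k-r\nabla f(x^k)-rA^Ts^k, & \text{(1.3a)}\\ \bar x^{k+1}=\tilde x^{k+1}+\theta(\tilde x^{k+1}-x^k), & \text{(1.3b)}\\ s^{k+1}=\mathrm{Prox}_{\delta h^*}[s^k+\delta A\bar x^{k+1}], & \text{(1.3c)}\\ x^{k+1}=\bar x^{k+1}-rA^T(s^{k+1}-s^k). & \text{(1.3d)}\end{cases}$$

They study a related scheme for three functions in [13]. Their main theorem [12, Theorem 3.4] states that $(x^k,s^k)$ converges to a saddle point whenever

$$r\delta\|AA^T\|<1,\qquad -1<\theta<1-\frac{rL_f}{2}. \tag{1.4}$$

The bound $rL_f<4$, which they list separately, follows from (1.4). Their proof writes (1.3) as a variational inequality with a nonsymmetric block matrix $Q$, followed by a correction with a block matrix $M$. It then computes $H=QM^{-1}$ and $Q+Q^T-M^THM$, derives a contraction inequality in terms of these matrices, and shows by a congruence that $H$ is positive definite.

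For PAPC itself, more convenient variables are known. In terms of $z^k=x^k+rA^Ts^k$, the scheme (1.2) becomes

$$\begin{cases}s^{k}=\mathrm{Prox}_{\delta h^*}[s^{k-1}+\delta A(z^k-rA^Ts^{k-1})], & \text{(1.5a)}\\ x^k=z^k-rA^Ts^k, & \text{(1.5b)}\\ z^{k+1}=x^k-r\nabla f(x^k). & \text{(1.5c)}\end{cases}$$

This is a special case of the primal-dual Davis–Yin algorithm of Salim, Condat, Mishchenko and Richtárik [10, Section 4.1], and of the base algorithm of Li and Yan [7, Section 2.4]. The pair $(z^k,s^{k-1})$ can be analyzed in a block-diagonal metric [10]; see also [7, Lemma 3.2] and [11]. Moreover, the second condition in (1.4) is the known range $0<\lambda<2-rL_f/2$ for a relaxation factor $\lambda=1+\theta$ in splitting methods [6, 1]. This suggests a question: *Can the convergence of SPAPC be read off from (1.5), without the matrix framework?*

We show that it can. SPAPC is (1.5) with the last step replaced by

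$$z^{k+1}=z^k+(1+\theta)\big(x^k-r\nabla f(x^k)-z^k\big).$$

Only $z$ is relaxed, so the theorem for the relaxed Davis–Yin iteration [1, Theorem 3.3] does not apply as stated to the splitting of [10]. However, the two blocks can be estimated separately, and it is enough to divide the primal weight by $1+\theta$. The Lyapunov function is

$$E_k(x^*,s^*)=\frac{1}{(1+\theta)r}\|z^k-z^*\|^2+\|s^{k-1}-s^*\|^2_{\frac1\delta I-rAA^T}, \tag{1.6}$$

where $(x^*,s^*)$ is a saddle point and $z^*=x^*+rA^Ts^*$.

The convergence theorem and the rates are due to Zhou and Ma. The variable $z$ and the case $\theta=0$ of (1.6) come from the works just cited, and our primal estimate follows the pattern of [1]. Our contribution is the identification of SPAPC as a relaxation of one block, and the resulting proof. That proof needs no block-matrix products, inverses or congruences, and it invokes no convergence theorem.

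Section 2 collects elementary facts and rewrites the iteration. Sections 3.1 and 3.2 prove the main theorem, Section 3.3 adds the two rates, and Section 4 concludes.

## 2. Preliminaries.

### 2.1. Notation.

For a symmetric matrix $R$, we write $\|y\|_R^2=y^TRy$. Set

$$\tau=(1+\theta)r,\qquad \kappa=r\Big(1-\theta-\frac{rL_f}{2}\Big),\qquad P=\frac1\delta I-rAA^T. \tag{2.1}$$

Then (1.4) says exactly that $\tau>0$, $\kappa>0$ and $P\succ0$. To each point $v=(x,s)$ we attach the vectors

$$z=x+rA^Ts,\qquad g=\nabla f(x)+A^Ts. \tag{2.2}$$

They carry the same superscripts and accents as $v$.

We use the following textbook facts [2]. The subdifferential $\partial h^*$ is monotone and has a closed graph. The map $\mathrm{Prox}_{\delta h^*}$ is continuous, and $p=\mathrm{Prox}_{\delta h^*}[y]$ if and only if $(y-p)/\delta\in\partial h^*(p)$. Finally, for all $x,w\in\mathbb R^n$,

$$0\le f(w)-f(x)-\nabla f(x)^T(w-x)\le\frac{L_f}{2}\|w-x\|^2. \tag{2.3}$$

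### 2.2. A lemma.

The next inequality is well known and is usually derived from cocoercivity; see, e.g., [6, (8)]. It also follows directly from (2.3).

**LEMMA 2.1.** *For all $x,y,u\in\mathbb R^n$,*

$$(\nabla f(x)-\nabla f(y))^T(x-y-u)\ge-\frac{L_f}{4}\|u\|^2. \tag{2.4}$$

*Proof.* Use (2.3) to bound $f(x-u/2)$ from below at $y$ and from above at $x$:

$$f(y)+\nabla f(y)^T\Big(x-y-\frac u2\Big)\le f(x)-\frac12\nabla f(x)^Tu+\frac{L_f}{8}\|u\|^2.$$

Add the same inequality with $(x,y,u)$ replaced by $(y,x,-u)$. ∎

### 2.3. A relaxation interpretation.

Steps (1.3a) and (1.3b) give $\tilde x^{k+1}=x^k-rg^k$ and $\bar x^{k+1}=x^k-\tau g^k$. Hence (1.3d) is equation (2.5a) below. Step (1.3c) means that $A\bar x^{k+1}-\frac1\delta(s^{k+1}-s^k)\in\partial h^*(s^{k+1})$, and eliminating $\bar x^{k+1}$ by (1.3d) gives (2.5b). Thus the SPAPC iterates satisfy, for $k\ge0$,

$$\begin{cases}z^{k+1}=z^k-\tau g^k, & \text{(2.5a)}\\ Ax^{k+1}-P(s^{k+1}-s^k)\in\partial h^*(s^{k+1}). & \text{(2.5b)}\end{cases}$$

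The parameter $\theta$ now occurs only in the step length $\tau$.

### 2.4. Characterization of a solution point.

A point $v^*=(x^*,s^*)$ is a saddle point of (1.1) when $x^*$ minimizes $\varphi(\cdot,s^*)$ and $s^*$ maximizes $\varphi(x^*,\cdot)$. By convexity, this is equivalent to

$$g^*=0,\qquad Ax^*\in\partial h^*(s^*). \tag{2.6}$$

In particular, the constant sequence at a saddle point satisfies (2.5).

## 3. Global convergence of the SPAPC.

We estimate each line of (2.5) separately and then add the two estimates.

### 3.1. Contractive properties.

We compare two sequences. For convergence, the second will be constant at a saddle point. The general case is used only for the nonergodic rate.

**THEOREM 3.1.** *Let $\tau>0$, and let $\{v^k\}$ and $\{\hat v^k\}$ satisfy (2.5). Write $\Delta x^k=x^k-\hat x^k$, and likewise for $s,v,z,g$. Put $c_k=(\Delta s^k)^TA\Delta x^k$. Then*

$$\frac1\tau\|\Delta z^{k+1}\|^2+\kappa\|\Delta g^k\|^2\le\frac1\tau\|\Delta z^k\|^2-2c_k\qquad(k\ge0), \tag{3.1a}$$

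$$\|\Delta s^k\|_P^2+\|\Delta s^k-\Delta s^{k-1}\|_P^2\le\|\Delta s^{k-1}\|_P^2+2c_k\qquad(k\ge1). \tag{3.1b}$$

*Proof.* By (2.2), we have $\nabla f(x^k)-\nabla f(\hat x^k)=\Delta g^k-A^T\Delta s^k$ and $\Delta z^k=\Delta x^k+rA^T\Delta s^k$. Lemma 2.1 with $u=r\Delta g^k$ therefore gives

$$-\frac{r^2L_f}{4}\|\Delta g^k\|^2\le(\Delta g^k-A^T\Delta s^k)^T(\Delta x^k-r\Delta g^k)=(\Delta g^k)^T\Delta z^k-c_k-r\|\Delta g^k\|^2. \tag{3.2}$$

Since $\kappa=2r-\tau-r^2L_f/2$, (2.5a) and (3.2) yield

$$\frac1\tau\big(\|\Delta z^k\|^2-\|\Delta z^{k+1}\|^2\big)=2(\Delta g^k)^T\Delta z^k-\tau\|\Delta g^k\|^2\ge2c_k+\kappa\|\Delta g^k\|^2,$$

which is (3.1a). By (2.5b) and the monotonicity of $\partial h^*$,

$$2c_k\ge2(\Delta s^k)^TP(\Delta s^k-\Delta s^{k-1})=\|\Delta s^k\|_P^2-\|\Delta s^{k-1}\|_P^2+\|\Delta s^k-\Delta s^{k-1}\|_P^2,$$

which is (3.1b). ∎

### 3.2. Global convergence.

We can now prove the main theorem of [12].

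**THEOREM 3.2.** *Under (1.4), for every starting point, the sequence $v^k=(x^k,s^k)$ generated by (1.3) converges to a saddle point of (1.1).*

*Proof.* Let $v^*$ be any saddle point. Take $\hat v^k\equiv v^*$, so that $\Delta g^k=g^k$, and add (3.1a) and (3.1b). The terms $c_k$ cancel. With $E_k$ as in (1.6), we obtain

$$E_{k+1}(v^*)+\kappa\|g^k\|^2+\|s^k-s^{k-1}\|_P^2\le E_k(v^*)\qquad(k\ge1). \tag{3.3}$$

Since $\tau,\kappa>0$ and $P\succ0$, the sequences $z^k$, $s^k$ and $x^k=z^k-rA^Ts^k$ are bounded. Summing (3.3) also shows that $g^k\to0$ and $s^k-s^{k-1}\to0$.

Choose a convergent subsequence $v^{k_j}\to v^\infty$. Then $g^\infty=0$ by the continuity of $\nabla f$, and $Ax^\infty\in\partial h^*(s^\infty)$ by (2.5b) and the closed graph of $\partial h^*$. So $v^\infty$ is a saddle point by (2.6).

We may therefore take $v^*=v^\infty$ in (3.3). The sequence $E_k(v^\infty)$ is nonincreasing and tends to zero along $k_j$, so it tends to zero. Hence $z^k\to z^\infty$ and $s^k\to s^\infty$, and consequently $x^k\to x^\infty$. ∎

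*Remark 3.3.* The theorem remains true when $r\delta\|AA^T\|=1$, a case excluded in [12]. Then $P\succeq0$, and (3.3) shows that $(z^k,Ps^{k-1})$ is bounded, $g^k\to0$ and $P^{1/2}(s^k-s^{k-1})\to0$. By (1.3c) and (1.3d),

$$s^k=\mathrm{Prox}_{\delta h^*}[\delta Az^k+\delta Ps^{k-1}],$$

so $v^k$ is a continuous function of $(z^k,Ps^{k-1})$ and is bounded. As above, a cluster point $v^\infty$ is a saddle point and $E_k(v^\infty)\to0$. Thus $(z^k,Ps^{k-1})$ converges, and so $v^k$ converges, necessarily to $v^\infty$.

### 3.3. Convergence rate.

For completeness, we also recover [12, Theorems 3.6 and 3.8]. Their statements involve the matrix $H=QM^{-1}$ of that paper, whose quadratic form is

$$\begin{aligned}\|v\|_H^2&=\frac1\tau\|z\|^2+\|s\|_P^2-2s^TAx\\&=\frac1\tau\|z-\tau A^Ts\|^2+(1-\theta)r\|A^Ts\|^2+\|s\|_P^2.\end{aligned} \tag{3.4}$$

We take (3.4) as the definition of $H$. Its second line shows that $H\succ0$ under (1.4). To state the constant of [12], put $\tilde v^{k+1}=(\tilde x^{k+1},s^{k+1})$ and

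$$M=\begin{pmatrix}(1+\theta)I&-rA^T\\0&I\end{pmatrix},\qquad G_f=\begin{pmatrix}\kappa r^{-2}I&0\\0&P\end{pmatrix},\qquad D_0=\frac{\lambda_{\min}(G_f)}{\lambda_{\max}(M^THM)}.$$

By (1.3), $M(\tilde v^{k+1}-v^k)=v^{k+1}-v^k$. As in [5, 12], the nonergodic rate follows because the squared norms of these steps are nonincreasing and summable.

**THEOREM 3.4.** *Under (1.4), for every saddle point $v^*$ and every $t\ge0$, the iterates of (1.3) satisfy*

$$\|M(v^t-\tilde v^{t+1})\|_H^2=\|v^t-v^{t+1}\|_H^2\le\frac{\|v^0-v^*\|_H^2}{(t+1)D_0}. \tag{3.5}$$

*Proof.* Add (3.1a) at index $k$ to (3.1b) at index $k+1$. By (3.4),

$$\|\Delta v^{k+1}\|_H^2+\kappa\|\Delta g^k\|^2+\|\Delta s^{k+1}-\Delta s^k\|_P^2\le\|\Delta v^k\|_H^2.$$

The choice $\hat v^k=v^{k+1}$ shows that $\|v^k-v^{k+1}\|_H$ is nonincreasing. The choice $\hat v^k\equiv v^*$ gives

$$\|v^k-v^*\|_H^2-\|v^{k+1}-v^*\|_H^2\ge\|\tilde v^{k+1}-v^k\|_{G_f}^2\ge D_0\|v^k-v^{k+1}\|_H^2.$$

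Summing over $k=0,\dots,t$ proves (3.5). ∎

For the ergodic rate we average the first $t+1$ predictors. The average in [12] is indexed from $\tilde v^0$, which (1.3) does not define, so we start from $\tilde v^1$.

**THEOREM 3.5.** *Assume (1.4) and $\theta\le1-rL_f$, and let $(\tilde x_t,\tilde s_t)=\frac1{t+1}\sum_{k=0}^t\tilde v^{k+1}$. For every $v=(x,s)$ with $s\in\operatorname{dom}h^*$,*

$$\varphi(\tilde x_t,s)-\varphi(x,\tilde s_t)\le\frac{\|v^0-v\|_H^2}{2(t+1)}. \tag{3.6}$$

*Proof.* In this proof, $\Delta$ denotes the difference from the fixed point of comparison $v$, and again $c_k=(\Delta s^k)^TA\Delta x^k$. The two bounds in (2.3), both based at $x^k$, give

$$f(\tilde x^{k+1})-f(x)\le\nabla f(x^k)^T(\Delta x^k-rg^k)+\frac{r^2L_f}{2}\|g^k\|^2.$$

Add $s^TA(\tilde x^{k+1}-x)$, expand as in (3.2), and use (2.5a):

$$\begin{aligned}\varphi(\tilde x^{k+1},s)-\varphi(x,s)&\le(g^k-A^T\Delta s^k)^T(\Delta x^k-rg^k)+\frac{r^2L_f}{2}\|g^k\|^2\\&=\frac1{2\tau}\big(\|\Delta z^k\|^2-\|\Delta z^{k+1}\|^2\big)-c_k-\frac r2(1-\theta-rL_f)\|g^k\|^2.\end{aligned}$$

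The subgradient inequality for (2.5b) gives

$$\begin{aligned}\varphi(x,s)-\varphi(x,s^{k+1})&\le c_{k+1}-(\Delta s^{k+1})^TP(s^{k+1}-s^k)\\&\le c_{k+1}+\frac12\big(\|\Delta s^k\|_P^2-\|\Delta s^{k+1}\|_P^2\big).\end{aligned}$$

Adding these estimates and using $\theta\le1-rL_f$ and (3.4), we find

$$\varphi(\tilde x^{k+1},s)-\varphi(x,s^{k+1})\le\frac12\big(\|v^k-v\|_H^2-\|v^{k+1}-v\|_H^2\big).$$

The left side is convex in $\tilde v^{k+1}$, so averaging over $k=0,\dots,t$ proves (3.6). ∎

## 4. Conclusion.

In the variable $z=x+rA^Ts$, the extrapolation in SPAPC is a relaxation of a single step of PAPC. Convergence on the full range (1.4) then follows by adding one primal and one dual inequality whose cross terms cancel. The coupled norm of [12] appears when the same two inequalities are added at consecutive indices, and we needed it only to recover the rates in their original form.

## REFERENCES

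Where an arXiv number is given, section, theorem and equation numbers refer to the arXiv version.

[1] F. J. ARAGÓN-ARTACHO AND D. TORREGROSA-BELÉN, *A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes*, Set-Valued and Variational Analysis, 30 (2022); arXiv:2108.01318.

[2] H. H. BAUSCHKE AND P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] P. CHEN, J. HUANG, AND X. ZHANG, *A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration*, Inverse Problems, 29 (2013), 025011.

[4] Y. DRORI, S. SABACH, AND M. TEBOULLE, *A simple algorithm for a class of nonsmooth convex-concave saddle-point problems*, Operations Research Letters, 43 (2015), pp. 209–214.

[5] B. HE AND X. YUAN, *On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers*, Numerische Mathematik, 130 (2015), pp. 567–577.

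[6] P. LATAFAT AND P. PATRINOS, *Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators*, Computational Optimization and Applications, 68 (2017), pp. 57–93; arXiv:1602.08729.

[7] Y. LI AND M. YAN, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139, 2022.

[8] I. LORIS AND C. VERHOEVEN, *On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty*, Inverse Problems, 27 (2011), 125007.

[9] F. MA, S. LI, AND X. ZHANG, *A symmetric version of the generalized Chambolle-Pock-He-Yuan method for saddle point problems*, Computational Optimization and Applications, 2025.

[10] A. SALIM, L. CONDAT, K. MISHCHENKO, AND P. RICHTÁRIK, *Dualize, split, randomize: Toward fast nonsmooth optimization algorithms*, Journal of Optimization Theory and Applications, 195 (2022), pp. 102–130; arXiv:2004.02635.

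[11] M. YAN, *A new primal-dual algorithm for minimizing the sum of three functions with a linear operator*, Journal of Scientific Computing, 76 (2018), pp. 1698–1717.

[12] L. ZHOU AND F. MA, *A symmetric extrapolated proximal alternating predictor-corrector method for saddle-point problems*, preprint, Optimization Online, 2025.

[13] L. ZHOU AND F. MA, *A symmetric primal-dual method with two extrapolation steps for composite convex optimization*, preprint, Optimization Online, 2025.
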